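\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\cP}{{\cal P}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cT}{{\cal T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tq}{\widetilde q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Verifying a Memoryless Quantum Sampler in Square-Root Time\\ by Counting Repeated Bitstrings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a random quantum circuit on $n$ qubits is usually checked against ideal probabilities, whose computation takes time of order $2^n$ for deep circuits. When this is out of reach, the fidelity is extrapolated from easier circuits under assumptions on the noise. We show that such an extrapolation can be certified from the bitstrings themselves, in time $2^{n/2}$ up to polynomial factors, by counting the strings that recur in samples from slightly different circuits. No hard probability is computed. The device must be \textit{memoryless}: its runs are independent, with a distribution that may depend arbitrarily on the requested circuit.

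For circuits with independent Haar gates whose ideal probabilities are not too peaked, we construct a confidence interval for the average cross-entropy fidelity that is valid for every memoryless device. The interval is short if the noise does not depend on the gates and the device's output is not too concentrated. For deep scrambling circuits it is also short under independent gate-dependent faults whose rates are of order one over the number of gates. For the same Haar circuits we obtain a goodness-of-fit test of Google's noise model with the same running time, and we prove that the exponent $n/2$ is optimal for this test. Finally, we check the probability of the all-zero output of an arbitrary circuit in time $2^{n/2}$, up to polynomial factors, using a device that can append Clifford operations to initial segments of the circuit. This check is sound for every memoryless device, and it accepts devices that follow Google's model with a known fidelity.
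\end{abstract}

\section{Introduction}\label{sec:int}

A demonstration of quantum supremacy by sampling, such as Google's \cite{Google}, is designed so that its ideal output probabilities cannot be computed. The standard statistics for assessing the sample need exactly these probabilities. The evidence for the largest circuits is therefore indirect: the fidelity is measured on smaller or simpler circuits and then extrapolated.

Rinott, Shoham and Kalai \cite{RSS} analyzed the statistical side of this argument. One of their estimators, denoted by $T$, uses only the number of repeated bitstrings in the sample. It needs no probabilities, but they point out that for this very reason it cannot tell whether the device sampled from the requested circuit or from an unrelated one \cite[Section 4.7]{RSS}. They also show that a good fidelity estimate does not confirm the noise model. Their chi-square test of the model uses the full list of probabilities.

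In this paper we show that repeated bitstrings do identify the circuit, provided that they are counted \textit{across} suitably related circuits. An ideal output distribution depends linearly on the channel of each gate. Counts of repetitions measure how far the device departs from this linearity, and the departure bounds the error of extrapolating from easy circuits to hard ones.

\subsection{The model and the statistical problem}

Put $M=2^n$ with $n\ge2$, and let $u$ be the uniform distribution on $\{0,1\}^n$. A circuit $C=(g_1,\ldots,g_s)$ has $s$ \textit{slots}, each acting on one or two specified qubits. Its ideal distribution is $\cP_C(x)=|\langle x|g_s\cdots g_1|0\rangle|^2$. In the experiment the gates $g_t$ are drawn independently at random.

A \textit{memoryless device} is a measurable family $\{\pi_C\}$ of distributions on $\{0,1\}^n$. Each request to run $C$ returns a fresh, independent draw from $\pi_C$. This is the iid assumption of \cite{RSS}, with no restriction on the form of $\pi_C$. For example, the device may recognize easy circuits and treat them with special care. Google's model is the special case
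\begin{equation}\label{eq:model}
\pi_C=\phi\,\cP_C+(1-\phi)u .
\end{equation}
Google's estimator $U$ is the sample mean of $M\cP_C(x)-1$. Its expectation over the sample and the circuit is the \textit{cross-entropy fidelity}
\begin{equation}\label{eq:F}
F=E\Big[M\sum_x\pi_C(x)\cP_C(x)-1\Big].
\end{equation}
Under \eqref{eq:model} with Porter--Thomas probabilities, $F=\phi(M-1)/(M+1)$.

We study two problems: to give a confidence interval for $F$, and to test a model such as \eqref{eq:model}. The statistician chooses the circuits to be run and has a classical computer. The \textit{cost} of a procedure is the number of runs plus the classical computing time. Computing the ideal state costs order $sM$, and we know of no general method with a smaller exponent for deep circuits.

\subsection{Can the sample be checked without its probabilities?}

It can, at cost $\sqrt M$ times a polynomial. In the following summary the gates are Haar distributed, the device is memoryless, and $M\max_x\cP_C(x)$ is polynomially bounded in mean square.

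\begin{enumerate}
\item There is a confidence interval for $F$ whose coverage holds for every device. Its radius is at most any prescribed inverse polynomial if the noise does not depend on the requested gates and $M\sum_x\pi_C(x)^2$ is polynomially bounded in mean square on the circuits used. Such noise may be strong, coherent and correlated throughout a run (Theorem \ref{thm:ci}).
\item There is a test of \eqref{eq:model} against all devices that are far from it in average total variation distance (Theorem \ref{thm:fit}). Every such test needs $\sqrt M$ runs up to a polynomial factor, even if all the probabilities are supplied for free (Theorem \ref{thm:lower}). Thus the total cost of testing the model has the same exponent as its sample size.
\item Suppose that the circuit is deep and scrambling, and that the gates fail independently at rates at most $\lambda/s$, with $\lambda$ fixed. The rates and the errors may depend on the requested gates. Then the easy circuits can have a much higher fidelity than the hard ones. Our estimator corrects for the difference, and the radius of the interval still tends to zero (Theorem \ref{thm:dep}).
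\end{enumerate}
A related procedure applies to an arbitrary fixed circuit, with no condition on its probabilities, if the device can follow any initial segment of it by a Clifford operation. It accepts devices satisfying \eqref{eq:model} with a known $\phi$, and certifies the probability of the all-zero output (Theorem \ref{thm:fixed}).

Repeated bitstrings have been used for benchmarking in \cite{Google,RSS,Mari}. The closest statistical work is that of Manole et al.\ \cite{Manole}, who estimate error weights from collisions with the samples of a trusted reference quantum computer, or from moments under an assumed mixture model. Our coverage statements need neither a reference nor a mixture model. Hangleiter, Kliesch, Eisert and Gogolin \cite{HKEG} proved that certifying a flat distribution from its samples takes exponentially many of them. Identity tests that reach the square-root sample size use the target probabilities, and so do not reduce the computation.

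Clifford circuits, which are easy to simulate, serve as proxies for hard circuits in \cite{CDHK,FKD,Merkel} and in the recent experiment of Martiel et al.\ \cite{Martiel}. Those methods take polynomial time, but assume that the noise is essentially unchanged when the non-Clifford gates are put in. We borrow the proxies and replace this assumption by a measurement.

Protocols based on cryptography \cite{Mahadev} or on two entangled devices \cite{RUV} take polynomial time and allow memory, but they call for a very different experiment. The proof system of Aaronson, Natarajan, Tal and Vill\'anyi \cite{ANTV} checks a computation gate by gate, as we do in Section \ref{sec:fixed}. It requires access to tables of conditional probabilities and phases, which a sampler does not provide. In the language of Blum and Kannan \cite{BK}, our procedures are program checkers that only ask the program for samples.

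\subsection{Paper outline}

Section \ref{sec:circ} describes the circuits and their proxies, and Section \ref{sec:coll} the collision statistics. The estimator and its confidence interval are in Section \ref{sec:est}, and goodness of fit is treated in Section \ref{sec:test}. Gate-dependent noise is discussed in Section \ref{sec:dep} and arbitrary circuits in Section \ref{sec:fixed}. Section \ref{sec:conc} states the limitations. Two proofs are deferred to the Appendix.

\section{Random circuits and their Clifford proxies}\label{sec:circ}

\subsection{Linearity in each gate}

Let $d\in\{2,4\}$ be the dimension of slot $t$. For Pauli matrices $a,b$ on its qubits put $g_{ab}=\tr(agbg^\dagger)/d$. These numbers are the matrix entries of the channel $\rho\mapsto g\rho g^\dagger$. Let $\cV_t$ be the real span of the functions $g\mapsto g_{ab}$. It contains the constants, is invariant under $g\mapsto g^\dagger$, and has dimension $1+(d^2-1)^2\le226$.

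We call a function of $C$ \textit{linear} if, for every $t$, its coordinates belong to $\cV_t$ when the other gates are held fixed. The ideal distribution is linear, and so is \eqref{eq:model}. More generally, a device is linear if it applies each requested gate once, and interleaves these gates with arbitrary channels on the qubits and an environment that do not depend on the request.

\subsection{Clifford proxies}

A \textit{Clifford} gate maps Pauli matrices to signed Pauli matrices by conjugation. If all the gates of $C$ are Clifford, then $\cP_C$ is uniform on its support, and it can be evaluated and sampled in polynomial time \cite{AG}. The Clifford group on any number of qubits is a 3-design: homogeneous polynomials of degree $k\le3$ in the entries of $g$ and of degree $k$ in their conjugates have the same mean on it as under Haar measure \cite{Webb,Zhu}.

Let $\nu_t^1$ be the law of $g_t$ in the experiment. A \textit{Clifford proxy} for it is a law $\nu_t^0$ on Clifford gates such that
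\begin{equation}\label{eq:proxy}
\int vv'\,d\nu_t^0=\int vv'\,d\nu_t^1\qquad\text{for all }v,v'\in\cV_t .
\end{equation}
For a Haar gate we take the uniform Clifford gate. A fixed Clifford gate is its own proxy. In the Appendix we construct a proxy for any fixed two-qubit gate that is preceded and followed by independent Haar one-qubit gates.

Until Section \ref{sec:fixed} we assume that every slot has a proxy, and that the device accepts gates from either law in each slot. The pairs $(\nu_t^0,\nu_t^1)$ come from a fixed finite list. Drawing a gate, and arithmetic on real numbers, have unit cost.

For $0\le p\le1$, let $E_p$ denote expectation when the gates are independent with laws $\nu_t^p=(1-p)\nu_t^0+p\nu_t^1$. Thus $E_0$ refers to Clifford circuits and $E_1$ to the experiment. For ${\bf b}\in\{0,1\}^s$, let $E_{\bf b}$ refer to the laws $\nu_t^{b_t}$. Each $E_p$ is a mixture of the $E_{\bf b}$.

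Choose functions $v_i\in\cV_t$ that form an orthonormal basis for the inner product \eqref{eq:proxy}, modulo null functions, and put $K_t(g,h)=\sum_iv_i(g)v_i(h)$. This kernel is bounded by a constant. For every $p$ and $v\in\cV_t$,
\begin{equation}\label{eq:repro}
\int K_t(g,h)v(g)\,\nu_t^p(dg)=v(h)
\end{equation}
for almost every $h$ under both $\nu_t^0$ and $\nu_t^1$. For a Haar slot, Schur orthogonality gives
$$K_t(g,h)=1+(d^2-1)\big(|\tr g^\dagger h|^2-1\big).$$
In that case \eqref{eq:repro} holds for every $h$, and $K_t(g,g)\le226$ implies $\max|v|\le16\|v\|_{L^2}$ on $\cV_t$.

\subsection{Flat circuits and regular devices}

For a distribution $\pi$ write $z(\pi)=M\sum_x\pi(x)^2\ge1$. Given $B\ge1$, we say that
\begin{align*}
&\text{the ensemble is \textit{$B$-flat} if }\ E_p\big(M\max_x\cP_C(x)\big)^2\le B^2\ \text{ for }p=0\text{ and }p=1;\\
&\text{the device is \textit{$B$-regular} if }\ E_{\bf b}\,z(\pi_C)^2\le B^2\ \text{ for all }{\bf b}\in\{0,1\}^s .
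\end{align*}
Flatness concerns only the ideal circuits. Regularity will be used to bound the length of an interval, and never to prove its coverage.

When the slots are Haar or fixed Clifford, it suffices to check flatness at $p=1$. Indeed,
\begin{equation}\label{eq:third}
z(\cP_C)^2\le M^2\sum_x\cP_C(x)^3\le\big(M\max_x\cP_C(x)\big)^2,
\end{equation}
with equalities for Clifford circuits, and the middle term has the same mean for all $\bf b$ by the 3-design property. By \eqref{eq:third} and convexity, the model \eqref{eq:model} is then $B$-regular.

A random unitary $W$ is an \textit{$\eta$-approximate $k$-design} if the channel $X\mapsto E\,W^{\otimes k}X(W^\dagger)^{\otimes k}$ lies between $1-\eta$ and $1+\eta$ times its Haar counterpart in the completely positive order. One-dimensional brickwork circuits of Haar two-qubit gates have this property at depth $\poly(k)(n+\log(1/\eta))$ \cite{BHH,Haf}. Taking $k=n$ and $\eta=1$ gives
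$$E_1\big(M\max_x\cP_C(x)\big)^n\le\sum_xE_1\big(M\cP_C(x)\big)^n\le2M\,n!.$$
Hence brickwork circuits of sufficiently large polynomial depth are $3n$-flat.

\section{Repeated bitstrings and screening}\label{sec:coll}

We center and scale the distributions, and write
$$q_C=\sqrt M(\pi_C-u),\qquad f_C=\sqrt M(\cP_C-u).$$
With the ordinary dot product on $\mathbb R^M$, we have $F=E_1[q_C\cdot f_C]$ and $|q_C|^2=z(\pi_C)-1$. The square of the statistic $T$ estimates $|q_C|^2$, up to normalization. In the same way, matches between samples from $C$ and $C'$ estimate $q_C\cdot q_{C'}$; see Batu et al.\ \cite{Batu}.

An arbitrary device may be highly concentrated on a few rare circuits, and this would ruin the variance of such estimates. We remove the difficulty by a pilot sample. Fix an accuracy $0<\zeta\le1/B$, and put $m=\lceil\sqrt{\zeta M}\rceil$. A circuit \textit{passes the screening} if $m$ runs of it give distinct strings. Let $\alpha_C$ be the probability of passing, and let $\tq_C=\alpha_Cq_C$. This corresponds to the distribution $\alpha_C\pi_C+(1-\alpha_C)u$.

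\begin{proposition}\label{prop:screen}
For every device and circuit,
$$1-\alpha_C\le\zeta z(\pi_C),\qquad \alpha_Cz(\pi_C)\le48/\zeta,\qquad |\tq_C-q_C|^2\le\zeta z(\pi_C)^2 .$$
\end{proposition}
\noindent\textit{Proof}: Write $z=z(\pi_C)$. A union bound gives $1-\alpha_C\le\binom m2z/M\le\zeta z$. The third inequality follows because $|q_C|^2\le z$.

For the second, take a Poisson number of draws with mean $m/2$. This number is at most $m$ with probability at least $1/2$, so the probability of no repetition is at least $\alpha_C/2$. The counts of the strings are independent Poisson variables with means $y_x=m\pi_C(x)/2$. Since $e^y\ge(1+y)(1+y^2/6)$ for $y\ge0$,
$$\frac{\alpha_C}2\le\prod_x(1+y_x)e^{-y_x}\le\frac1{1+\sum_xy_x^2/6}\le\frac{24M}{m^2z}\le\frac{24}{\zeta z}.$$
This proves the claim. \qed

\begin{proposition}\label{prop:coll}
Suppose that we can draw a triple $(C,C',w)$ in polynomial time, where $|w|\le w_0$ and $w_0\ge1$. For every memoryless device and $0<\beta<1/2$, the quantity $E[w\,\tq_C\cdot\tq_{C'}]$ can be estimated within $\zeta$, with probability at least $1-\beta$, at cost
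$$\sqrt M\,\poly(n,s)\,w_0^2\,\zeta^{-4}\log(1/\beta).$$
Either factor, or both, may be replaced by $\sqrt M(\pi^\circ-u)$, where $\pi^\circ$ is a distribution that we can sample in polynomial time for the circuit in question and that satisfies $Ez(\pi^\circ)^2\le B^2$.
\end{proposition}
\noindent\textit{Proof}: In one round we draw a triple and screen $C$ and $C'$ independently. Let $I,I'$ be the indicators of passing. We then take $\ell=\lceil\sqrt M\rceil$ fresh strings $x_i$ from $\pi=\pi_C$ and $\ell$ fresh strings $x_j'$ from $\pi'=\pi_{C'}$. By sorting we compute
$$J=\frac M{\ell^2}\,\#\{(i,j):x_i=x'_j\},\qquad Y=wII'(J-1).$$
Given the triple, $I,I',J$ are independent and $EJ-1=q_C\cdot q_{C'}$. Hence $Y$ is unbiased.

Write $z=z(\pi)$ and $z'=z(\pi')$. Separating pairs of matches by the indices that they share gives, conditionally on the triple,
\begin{align*}
EJ^2&\le\Big(M\sum\pi\pi'\Big)^2+\frac{M^2}{\ell}\sum(\pi^2\pi'+\pi\pi'^2)+\frac{M^2}{\ell^2}\sum\pi\pi'\\
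&\le zz'+z\sqrt{z'}+z'\sqrt z+\sqrt{zz'}\le4zz'.
\end{align*}
Here we used Cauchy--Schwarz and $\max\pi\le\sqrt{z/M}$. Since $(J-1)^2\le J^2+1$, Proposition \ref{prop:screen} yields
$$EY^2\le5w_0^2\,E[\alpha_Cz\,\alpha_{C'}z']\le5w_0^2(48/\zeta)^2 .$$
By Chebyshev's inequality, the mean of $O(w_0^2\zeta^{-4})$ rounds has error at most $\zeta$ with probability at least $3/4$. Take the median of $O(\log(1/\beta))$ such means.

A simulated distribution is not screened. Its factor $\alpha z$ becomes $z(\pi^\circ)$, whose root mean square is at most $B\le1/\zeta$, so the same variance bound holds. \qed

\section{Estimation of the cross-entropy fidelity}\label{sec:est}

\subsection{From Clifford circuits to hard circuits}

For bounded vector-valued functions of $C$ define
$$\ip qr_{[p]}=E_p[q_C\cdot r_C],\qquad \ip qr_*=\int_0^1\ip qr_{[p]}\,dp,$$
with norms $\|\cdot\|_{[p]}$ and $\|\cdot\|_*$. If $r$ is linear, then applying \eqref{eq:proxy} slot by slot shows that $\|r\|_{[p]}$ does not depend on $p$. We denote it by $\|r\|$. For a $B$-flat ensemble, $\|f\|^2\le B$.

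Let $C[t\to h]$ be $C$ with $h$ in slot $t$. Define
\begin{equation}\label{eq:L}
(D_tq)_C=\int K_t(g_t,h)\,q_{C[t\to h]}\,(\nu_t^1-\nu_t^0)(dh),\qquad L=\sum_{t=1}^sD_t .
\end{equation}
Thus $D_tq$ is the difference between two least-squares fits of $q$ by a function in $\cV_t$, one using the gates of the experiment and one using Clifford gates. For a linear device the fits coincide, and $Lq=0$. Each fit is an orthogonal projection, so
\begin{equation}\label{eq:Dbound}
\|D_tq\|_{[p]}\le2\max_{\bf b}\big(E_{\bf b}|q_C|^2\big)^{1/2}.
\end{equation}

The next proposition is the main point. Its left side involves the ideal distributions of hard circuits. On its right side they enter only through a norm. We write $\kappa_+=\max(\kappa,0)$.

\begin{proposition}\label{prop:transfer}
For every bounded measurable $q$, every linear $r$, and every real $\kappa$,
$$\big|\ip qr_{[1]}-e^\kappa\ip qr_{[0]}\big|\le\|r\|\,e^{\kappa_+}\|Lq-\kappa q\|_* .$$
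\end{proposition}
\noindent\textit{Proof}: The function $H(p)=\ip qr_{[p]}$ is a polynomial. Differentiating the product measure, as in the Margulis--Russo formula, we get
$$H'(p)=\sum_tE_p\int q_{C[t\to h]}\cdot r_{C[t\to h]}\,(\nu_t^1-\nu_t^0)(dh).$$
By \eqref{eq:repro}, $r_{C[t\to h]}=\int K_t(g,h)\,r_{C[t\to g]}\,\nu_t^p(dg)$. Substituting and changing the order of integration gives $H'(p)=\ip{Lq}r_{[p]}$. Therefore
$$H(1)-e^\kappa H(0)=\int_0^1\frac d{dp}\big(e^{\kappa(1-p)}H(p)\big)\,dp=\int_0^1e^{\kappa(1-p)}\ip{Lq-\kappa q}r_{[p]}\,dp .$$
Apply Cauchy--Schwarz. \qed

\medskip
This suggests regressing $Lq$ on $q$. The slope $\kappa$ corrects the Clifford fidelity by the factor $e^\kappa$, and the residual bounds the remaining error. Given a limit $\Lambda\ge0$ on the slope, we define the \textit{defect} of the device by
\begin{equation}\label{eq:defect}
\Delta=\min_{|\kappa|\le\Lambda}e^{\kappa_+}\|Lq-\kappa q\|_* .
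\end{equation}
It vanishes for linear devices, already when $\Lambda=0$.

\medskip
\noindent\textbf{Remark:} Writing a gate as a signed combination of Clifford gates is a familiar simulation method, whose variance grows by a constant factor per gate \cite{Bennink}. No such growth occurs here, because each term of $L$ expands only one gate. The other gates are run by the device.

\subsection{Confidence intervals}

\begin{thm}\label{thm:ci}
Consider a $B$-flat ensemble with Clifford proxies, and let $\Lambda\ge0$ and $0<\delta,\beta<1/2$. There is a procedure of cost
\begin{equation}\label{eq:cost}
\sqrt M\,\poly(n,s,B,e^\Lambda,1/\delta)\log(1/\beta)
\end{equation}
that returns numbers $\widehat F$ and $\widehat R$. For every memoryless device, the following hold with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] $|\widehat F-F|\le\widehat R$.
\item[(b)] If the device is $B$-regular, then $\widehat R\le\delta+\sqrt B\,\Delta$. In particular, $\widehat R\le\delta$ if it is also linear.
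\end{enumerate}
Ideal probabilities are evaluated only for Clifford circuits.
\end{thm}
\noindent\textit{Proof}: Define $\zeta$ by $7(s+\Lambda)e^\Lambda B^{3/2}\sqrt\zeta=\delta$. We estimate five numbers:
$$a_0=\|\tq\|_*^2,\quad a_1=\ip{L\tq}{\tq}_*,\quad a_2=\|L\tq\|_*^2,\quad F_0=\ip{\tq}f_{[0]},\quad\gamma=E_1(1-\alpha_C).$$

For the first three, draw $p$ uniformly from $[0,1]$ and then draw $C$ from the laws $\nu_t^p$. Draw a uniform slot $t$, a fair bit $i$, and a gate $h\sim\nu_t^i$. With $w=2s(2i-1)K_t(g_t,h)$, we have
$$E\big[w\,\tq_{C[t\to h]}\mid C\big]=(L\tq)_C .$$
Using zero, one or two such modifications, independently given $C$, puts $a_0,a_1,a_2$ in the form of Proposition \ref{prop:coll}, with $w_0=O(s^2)$.

For $F_0$, draw a Clifford circuit, screen it, and multiply the indicator of passing by $M\cP_C(x)-1$ for one fresh string $x$. This is unbiased and has second moment at most $B^2$, so a median of means applies. For $\gamma$, use the observed frequency of failed screenings. Within the cost \eqref{eq:cost}, all five estimates have error at most $\zeta$ with probability at least $1-\beta$. We work on this event, and denote the estimates by hats.

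Put
$$\widehat\rho(\kappa)^2=\max\big\{0,\ \widehat a_2-2\kappa\widehat a_1+\kappa^2\widehat a_0+(1+\Lambda)^2\zeta\big\}.$$
Simultaneously for all $|\kappa|\le\Lambda$,
\begin{equation}\label{eq:rho}
\|L\tq-\kappa\tq\|_*\le\widehat\rho(\kappa)\le\|L\tq-\kappa\tq\|_*+(1+\Lambda)\sqrt{2\zeta}.
\end{equation}
Let $\widehat\kappa$ minimize $e^{\kappa_+}\widehat\rho(\kappa)$ on $[-\Lambda,\Lambda]$, and let $\widehat\Delta$ be the minimum. The procedure returns
\begin{equation}\label{eq:est}
\widehat F=e^{\widehat\kappa}\widehat F_0,\qquad \widehat R=\sqrt B\,\widehat\Delta+e^\Lambda\zeta+B\sqrt{\widehat\gamma+\zeta}.
\end{equation}

By Proposition \ref{prop:transfer} and \eqref{eq:rho}, $|\ip{\tq}f_{[1]}-\widehat F|\le\sqrt B\,\widehat\Delta+e^\Lambda\zeta$. Since $|q_C\cdot f_C|\le M\max_x\cP_C(x)$ for every device, Cauchy--Schwarz gives
$$|F-\ip{\tq}f_{[1]}|\le E_1\big[(1-\alpha_C)M\max_x\cP_C(x)\big]\le B\sqrt\gamma .$$
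This proves (a).

For a $B$-regular device, Proposition \ref{prop:screen} gives $\gamma\le B\zeta$ and $E_{\bf b}|\tq_C-q_C|^2\le B^2\zeta$ for all $\bf b$. By \eqref{eq:Dbound}, $\|(L-\kappa)(\tq-q)\|_*\le(2s+\Lambda)B\sqrt\zeta$. Together with \eqref{eq:rho} this yields
\begin{equation}\label{eq:Deltahat}
\widehat\Delta\le\Delta+4(s+\Lambda)e^\Lambda B\sqrt\zeta .
\end{equation}
The last two terms of $\widehat R$ sum to at most $3e^\Lambda B^{3/2}\sqrt\zeta$. Part (b) follows from the choice of $\zeta$. \qed

\section{Testing models and distributions}\label{sec:test}

\subsection{Goodness of fit without the cell probabilities}

Let $\{\pi_C^\circ\}$ be a null model that is linear and $B$-regular, and that we can sample in polynomial time when $C$ is Clifford. For a $B$-flat Haar ensemble, examples are \eqref{eq:model} and the symmetric readout model of \cite[Section 6]{RSS}, with specified parameters. Put $f_C^\circ=\sqrt M(\pi_C^\circ-u)$ and
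$$\operatorname{dist}(\pi,\pi^\circ)=E_1\TV(\pi_C,\pi_C^\circ),\qquad \chi^2=\|q-f^\circ\|_{[1]}^2=E_1\sum_x\frac{(\pi_C(x)-\pi_C^\circ(x))^2}{1/M},$$
where $\TV$ is total variation distance.

\begin{thm}\label{thm:fit}
Consider an ensemble with Clifford proxies and a null model as above. There is a procedure of cost \eqref{eq:cost} that returns a number $\widehat D$. For every memoryless device, the following hold with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] $\operatorname{dist}(\pi,\pi^\circ)\le\widehat D$.
\item[(b)] If the device is $B$-regular, then $\widehat D\le\chi/2+B^{1/4}\Delta^{1/2}+\delta$.
\end{enumerate}
In particular, rejecting when $\widehat D>\delta$ gives a test of level $\beta$. Its power is at least $1-\beta$ against every memoryless device with $\operatorname{dist}(\pi,\pi^\circ)>\delta$.
\end{thm}
\noindent\textit{Proof}: Since $f^\circ$ is linear,
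$$\|\tq-f^\circ\|_{[1]}^2=\|\tq\|_{[1]}^2-2\ip{\tq}{f^\circ}_{[1]}+\|f^\circ\|_{[0]}^2 .$$
Proposition \ref{prop:coll} provides estimates $\widehat c_1,\widehat c_2,\widehat c_3$ of $\|\tq\|_{[1]}^2$, $\ip{\tq}{f^\circ}_{[0]}$ and $\|f^\circ\|_{[0]}^2$. The null model is sampled only on Clifford circuits. Compute $\widehat\kappa,\widehat\Delta,\widehat\gamma$ as before, with $\zeta$ to be chosen, and work on the event that all estimation errors are at most $\zeta$. Put
$$S=\widehat c_1-2e^{\widehat\kappa}\widehat c_2+\widehat c_3+2\sqrt B\,\widehat\Delta+4e^\Lambda\zeta,\qquad \widehat D=\tfrac12\sqrt{S_+}+\widehat\gamma+\zeta .$$
We have $\|f^\circ\|^2\le B$, so Proposition \ref{prop:transfer} and \eqref{eq:rho} give
$$\|\tq-f^\circ\|_{[1]}^2\le S\le\|\tq-f^\circ\|_{[1]}^2+4\sqrt B\,\widehat\Delta+8e^\Lambda\zeta .$$
The triangle inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:tv}
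\TV(\pi_C,\pi_C^\circ)\le1-\alpha_C+\tfrac12|\tq_C-f_C^\circ| .
\end{equation}
Taking expectations proves (a). For a $B$-regular device we have $\|\tq-f^\circ\|_{[1]}\le\chi+B\sqrt\zeta$, $\gamma\le B\zeta$, and \eqref{eq:Deltahat}. Hence
$$\widehat D\le\chi/2+B^{1/4}\Delta^{1/2}+O\big((s+\Lambda)e^\Lambda B\,\zeta^{1/4}\big),$$
and an inverse polynomial $\zeta$ proves (b). Under the null hypothesis, $\chi=\Delta=0$. \qed

\medskip
The conclusion also bears on individual circuits. By Markov's inequality, $\operatorname{dist}(\pi,\pi^\circ)\le\delta^2$ implies $\TV(\pi_C,\pi_C^\circ)\le\delta$ outside a set of circuits of probability at most $\delta$.

\subsection{The square root cannot be improved}

Lower bounds of this order for testing a single distribution are known \cite{Paninski,HKEG}. We need one that allows adaptive choices among many circuits. The alternative we use is a version of the rejection mechanism in \cite[Section 4.3]{RSS}.

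\begin{thm}\label{thm:lower}
Consider a $B$-flat ensemble, and let $\pi^\circ$ be the model \eqref{eq:model} with any $\phi\in[0,1]$. Suppose that a test makes at most $N$ runs, with adaptive choices of circuits and unlimited computation. If it accepts $\pi^\circ$ with probability at least $2/3$, and rejects each memoryless device with $\operatorname{dist}(\pi,\pi^\circ)\ge1/5$ with probability at least $2/3$, then
$$N^2+16\ge\frac M{6B}.$$
\end{thm}
\noindent\textit{Proof}: Call $C$ ordinary if $\max_x\pi_C^\circ(x)\le4B/M$. By flatness, this has probability at least $15/16$ in the experiment. Choose $A\subset\{0,1\}^n$ once, including each string independently with probability $1/2$. On an ordinary circuit, the device $\pi^A$ draws $x,x'$ independently from $\pi_C^\circ$, and returns $x$ if $x\in A$ and $x'$ otherwise. On other circuits it follows $\pi^\circ$. For each $A$ this is a memoryless device.

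For ordinary $C$,
$$\TV(\pi_C^A,\pi_C^\circ)=\pi_C^\circ(A)\big(1-\pi_C^\circ(A)\big)=\tfrac14-\big(\pi_C^\circ(A)-\tfrac12\big)^2 .$$
The last square has mean $\frac14\sum_x\pi_C^\circ(x)^2\le B/M$ over $A$. Since $15/64-1/5>1/32$, Markov's inequality shows that $\operatorname{dist}(\pi^A,\pi^\circ)<1/5$ with probability at most $32B/M$. The test therefore accepts $\pi^A$ with average probability at most $1/3+32B/M$.

If the decision between $x$ and $x'$ is made by a fresh fair coin, the device is exactly $\pi^\circ$. Revealing $A$ only as needed, we can couple the two experiments until a first draw $x$ repeats an earlier first draw. In run $j$ this has conditional probability at most $4B(j-1)/M$. So the average acceptance probability is at least $2/3-2BN^2/M$. Comparing the two bounds proves the theorem. \qed

\section{Noise that depends on the gates}\label{sec:dep}

Non-Clifford gates may well be noisier than Clifford gates. We now refine the independent-fault model behind Google's product formula for the fidelity (see \cite[Section 2.4]{RSS}) to allow this.

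When $g$ is requested in slot $t$, the device applies it correctly with probability $1-e_t(g)$. Otherwise it applies a gate on the same qubits, drawn from a law that may depend arbitrarily on $t$ and $g$. These choices are independent across slots. We also allow a further unitary error on the qubits of each slot, after its gate, and a pattern of bit flips at the readout. These further errors may have any joint distribution, provided that they are independent of the request and of the other faults.

\begin{thm}\label{thm:dep}
Suppose that all slots are Haar and that the ensemble is $B$-flat. Suppose also that, for some $\tau\le s$ and $\eta\le1$, the product of every $\tau$ consecutive gates is an $\eta$-approximate 2-design. Let the device follow the model above, with $e_t(g)\le\lambda/s$ for all $t$ and $g$. Then, for an absolute constant $c$, the device is $e^{c\lambda}B$-regular, and for $\Lambda\ge64\lambda$,
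$$\Delta\le e^{c\lambda}\sqrt{\tau/s+\eta}.$$
\end{thm}
The proof is in the Appendix. Each of the $s$ terms of $Lq$ has size $O(1/s)$ for fixed $\lambda$, so their sum need not be small. However, after the components along $q$ are removed, the terms from distant slots are nearly orthogonal.

For deep brickwork circuits we can take $B=3n$, $\eta=2^{-n}$ and $\tau=O(n^2)$. Apply Theorem \ref{thm:ci} with $e^{c\lambda}B$ in place of $B$. For fixed $\lambda$ it gives
$$\widehat R\le\delta+O\Big(\sqrt{n^3/s+n2^{-n}}\Big),$$
which is $\delta+o(1)$ at sufficiently large polynomial depth.

As an example, let Clifford gates be perfect, and let every other gate be replaced by a Haar gate with probability $\lambda/s$. The fidelity on Clifford circuits is then $1+o(1)$. The calculation at the end of the Appendix gives $F=e^{-15\lambda/16}+o(1)$. The Clifford benchmark is thus wrong by a factor that can be any large constant, while \eqref{eq:est} recovers $F$.

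\section{The general case of a fixed circuit}\label{sec:fixed}

Let $Q=G_s\cdots G_1$ be any circuit of one- and two-qubit gates on $n$ qubits, and put $Q_t=G_t\cdots G_1$. We allow requests $(t,W)$, which ask for $Q_t$ followed by an $n$-qubit Clifford operation $W$, where $0\le t\le s$. A uniform $W$ can be drawn and compiled in polynomial time \cite{AG,KS}. Random Clifford measurements are the basis of shadow estimation \cite{HKP}, and collisions in random bases estimate overlaps of states in \cite{ALL}. In those works the measurements are trusted, which we do not assume.

\begin{thm}\label{thm:fixed}
Given $Q$, $0<\phi\le1$ and $0<\delta,\beta<1/2$, there is a procedure of cost
$$\sqrt M\,\poly(n,s,1/\phi,1/\delta)\log(1/\beta)$$
that either rejects, or accepts and returns a number $\widehat P$.
\begin{enumerate}
\item[(a)] A device that follows \eqref{eq:model} with fidelity $\phi$ on all requests $(t,W)$ is accepted with probability at least $1-\beta$.
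\item[(b)] For every memoryless device, with probability at least $1-\beta$, either the procedure rejects or
$$|\widehat P-\cP_Q(0)|\le\delta\quad\text{and}\quad E_W\TV\big(\pi_{s,W},\,\phi\cP_{WQ}+(1-\phi)u\big)\le\delta .$$
\end{enumerate}
\end{thm}
\noindent\textit{Proof}: In this proof, inner products and norms are averaged over uniform $W$. For a unit vector $\psi$, let $f^\psi(W)$ have coordinates $\sqrt M(|\langle x|W\psi\rangle|^2-1/M)$. We write $f^0$ when $\psi=|0\rangle$. The design property gives
\begin{equation}\label{eq:overlap}
\ip{f^\psi}{f^{\psi'}}=\frac{M|\langle\psi|\psi'\rangle|^2-1}{M+1}.
\end{equation}
In particular $\|f^\psi\|^2=\sigma^2:=(M-1)/(M+1)\le1$. It also shows that the ideal distributions satisfy $Ez\le2$ and, by the first inequality in \eqref{eq:third}, $Ez^2\le6$. We use Section \ref{sec:coll} with $B=\sqrt6$.

Let $K_t$ be the Haar kernel on the qubits of $G_t$, and let $h$ be a uniform Clifford gate on these qubits. Define
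$$(S_tr)(W)=E_h\big[K_t(G_t,h)\,r(Wh)\big].$$
Then $\|S_t\|\le E_h|K_t(G_t,h)|\le16$, and
\begin{equation}\label{eq:S}
S_tf^\psi=f^{G_t\psi},\qquad \ip{S_tr}{f^{G_t\psi}}=\ip r{f^\psi}.
\end{equation}
The first identity is \eqref{eq:repro} for the function $h\mapsto f^{h\psi}(W)$. For the second, substitute $W'=Wh$ and apply \eqref{eq:repro} to $h\mapsto f^{h^\dagger G_t\psi}(W')$.

Let $\tq_t(W)$ be the screened vector for the request $(t,W)$, and put
$$\rho_0=\|\tq_0-\phi f^0\|,\qquad\rho_t=\|\tq_t-S_t\tq_{t-1}\|\quad(1\le t\le s),\qquad\rho=\sum_{t=0}^s\rho_t .$$
By \eqref{eq:S}, the numbers $\ip{\tq_t}{f^{Q_t\psi}}$ change by at most $\rho_t$ at step $t$. Hence for every unit vector $\psi$,
\begin{equation}\label{eq:tele}
\big|\ip{\tq_s}{f^{Q\psi}}-\phi\ip{f^0}{f^\psi}\big|\le\rho .
\end{equation}

Each $\rho_t^2$ expands into three quantities covered by Proposition \ref{prop:coll}, with bounded weights. We estimate it within $3\zeta$. We also estimate $\|\tq_s\|^2$, $y=\ip{\tq_s}{f^0}$ and $\gamma=E_W(1-\alpha_{s,W})$ within $\zeta$. Only the Clifford states $W|0\rangle$ have to be simulated. We take enough rounds that all these accuracies hold with probability at least $1-\beta$, and work on this event.

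We accept if the estimate of every $\rho_t^2$ is at most $1737\zeta$, that of $\|\tq_s\|^2$ is at most $\phi^2\sigma^2+\zeta$, and that of $\gamma$ is at most $3\zeta$. We then return $\widehat P=((M+1)\widehat y/\phi+1)/M$.

For the device in (a), Proposition \ref{prop:screen} gives $\|\tq_t-\phi f^{Q_t|0\rangle}\|^2\le6\zeta$ and $\gamma\le2\zeta$. By \eqref{eq:S}, $\rho_t^2\le17^2\cdot6\zeta=1734\zeta$. Screening does not increase norms, so $\|\tq_s\|^2\le\phi^2\sigma^2$. The device is accepted.

For an arbitrary device, acceptance implies $\rho\le42(s+1)\sqrt\zeta$, $\|\tq_s\|^2\le\phi^2\sigma^2+2\zeta$ and $\gamma\le4\zeta$. Taking $\psi=Q^\dagger|0\rangle$ in \eqref{eq:tele} and using \eqref{eq:overlap}, we get
$$|\widehat P-\cP_Q(0)|\le2(\rho+\zeta)/\phi .$$
Taking $\psi=|0\rangle$, we get $\|\tq_s-\phi f^{Q|0\rangle}\|^2\le2\zeta+2\phi\rho$. By \eqref{eq:tv}, the average total variation distance is at most $4\zeta+\frac12\sqrt{2\zeta+2\rho}$. Both errors are at most $\delta$ when $\zeta$ is a small absolute multiple of $(\phi\delta)^4/(s+1)^2$. \qed

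\medskip
This covers every quantum computation with a one-bit answer. Copy the answer to one extra qubit and then undo the computation. The all-zero probability of the new circuit is the square of the probability that the answer is 0. If the fidelities of the requests depend on $t$ and are known, we can reduce them to their minimum by replacing some outputs with uniform strings.

\section{Conclusion}\label{sec:conc}

Repetitions within one sample say nothing about which distribution produced it. Repetitions between samples from neighboring circuits tie the device's behavior on hard circuits to its behavior on Clifford circuits. For memoryless devices and flat ensembles with Clifford proxies, this gives the extrapolation of the fidelity an observable error bound. For Haar ensembles with polynomial $s$ and $B$, it also shows that the optimal cost of testing Google's model at a small fixed distance is $2^{n/2}$, up to polynomial factors.

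There are several limitations. The cost remains exponential, and the polynomial factors and constants are large, so we make no claim of practicality at 53 qubits. The procedures need new runs, and they do not validate the archived samples of \cite{Google}, whose gate distribution we do not cover. Our proofs do not apply to devices that drift or remember earlier requests, and drift has been reported in Google's data \cite{KRS}. Finally, we certify the cross-entropy fidelity and the sampling distribution. Whether a given score is hard to obtain classically is a separate question \cite{Gao}.

Theorem \ref{thm:lower} concerns goodness of fit. We do not know whether $F$, or the single probability in Theorem \ref{thm:fixed}, can be certified with a smaller exponent.

\section{Appendix: Two proofs}

\noindent\textit{A proxy for an arbitrary two-qubit gate}: Let $g=WGW'$, where $W,W'$ are independent products of Haar one-qubit gates. By the canonical decomposition of two-qubit gates \cite{KC}, we may assume that
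$$G=\exp\big(i(\theta_1X\otimes X+\theta_2Y\otimes Y+\theta_3Z\otimes Z)\big).$$
The matrix $(g_{ab})$ is multiplicative in $g$. Its second moments are therefore unchanged when the one-qubit gates are made uniform Clifford. These gates absorb independent uniform Pauli gates on both sides of $G$. Averaging over the latter kills $G_{ab}G_{a'b'}$ unless $(a,b)=(a',b')$, so it suffices to match the squares $G_{ab}^2$.

A Pauli matrix $b$ anticommutes with none or with two of the three commuting generators. In the first case it is fixed. In the second it is mapped to a combination of four distinct Pauli matrices, with coefficients equal, up to sign, to products of $\cos2\theta_j$ or $\sin2\theta_j$ over those two generators. Now replace each $\theta_j$ independently by $\pi/4$ with probability $\sin^22\theta_j$, and by 0 otherwise. The resulting gate is Clifford, and it maps $b$ to $\pm a$ with probability $G_{ab}^2$. This proves \eqref{eq:proxy}. \qed

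\bigskip
\noindent\textit{Proof of Theorem \ref{thm:dep}}: We first omit the further errors that are independent of the request. Put $\varepsilon=\lambda/s$. For a function $v$ of a gate, let $(\cT_tv)(g)$ be its mean at the gate actually applied when $g$ is requested. Then $q=\cT f$, where $\cT=\bigotimes_t\cT_t$.

\smallskip
\textit{Regularity.} The products of three elements of $\cV_t$ span a space of continuous functions of bounded dimension. By equivalence of norms, every nonnegative $\Psi$ in this space satisfies $\max\Psi\le c_0\int\Psi\,d\nu_t^1$, with an absolute constant $c_0$. The 3-design property gives, for $i=0,1$,
$$\int\cT_t\Psi\,d\nu_t^i\le\int\Psi\,d\nu_t^i+\varepsilon\max\Psi\le(1+c_0\varepsilon)\int\Psi\,d\nu_t^1 .$$
Apply this slot by slot to $\Psi(C)=M^2\sum_x\cP_C(x)^3$. Convexity of $z^2$ and \eqref{eq:third} give $E_{\bf b}z(\pi_C)^2\le e^{c_0\lambda}B^2$.

\smallskip
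\textit{Reduction to the ideal circuit.} Write $\cT_t=I+\cE_t$. For $v\in\cV_t$,
$$\max|\cE_tv|\le2\varepsilon\max|v|\le32\varepsilon\|v\| .$$
So $\cT_t:\cV_t\to L^2(\nu_t^p)$ has norm at most $1+32\varepsilon$. Since $D_t$ vanishes on $\cV_t$, the operator $A_t:=D_t\cT_t=D_t\cE_t$ maps $\cV_t$ to itself and has norm at most $64\varepsilon$. Using $A_t=\cT_tA_t-\cE_tA_t$, we obtain
$$Lq=\cT\sum_tA_tf-\sum_t\Big(\cE_tA_t\otimes\bigotimes_{j\ne t}\cT_j\Big)f .$$
The norm of a tensor product of Hilbert space operators is the product of their norms. Hence, for every $p$ and $\kappa$,
\begin{equation}\label{eq:reduce}
\|Lq-\kappa q\|_{[p]}\le e^{32\lambda}\Big(\Big\|\sum_tA_tf-\kappa f\Big\|+\frac{2048\lambda^2}s\|f\|\Big).
\end{equation}
An approximate design remains one when multiplied by an independent random unitary. So every block of at least $\tau$ consecutive gates is an $\eta$-approximate 2-design. In particular, $\|f\|^2\le3$.

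\smallskip
\textit{The slope.} For a slot of dimension $d$, put
$$\Gamma_t(g,g')=\frac{M^2d^{-2}|\tr g^\dagger g'|^2-1}{M^2-1}.$$
We have $|\tr g^\dagger g'|^2=\sum_{a,b}g_{ab}g'_{ab}$, where the term with $a=b=I$ equals 1, and $M\ge d$. So $\Gamma_t$ is the kernel of a positive semidefinite operator on $\cV_t$. Its trace is $\int\Gamma_t(g,g)\,d\nu_t^1=1$. Set
$$\kappa_t=\tr(A_t\Gamma_t),\qquad\kappa=\sum_t\kappa_t,\qquad A_t'=A_t-\kappa_tI .$$
Then $|\kappa_t|\le64\varepsilon$, $|\kappa|\le64\lambda$, $\|A_t'\|\le128\varepsilon$, and $\tr(A_t'\Gamma_t)=0$.

\smallskip
\textit{Distant slots.} Call $t<j$ distant if there are at least $\tau$ slots before $t$, between $t$ and $j$, and after $j$. Averaging over the other gates, define
$$\Gamma(g,h;g',h')=E_1\big[f_{C[t\to g,\,j\to h]}\cdot f_{C[t\to g',\,j\to h']}\big].$$
Suppose first that the three blocks are Haar unitaries on $\mathbb C^M$. For Haar $W$, a fixed unitary $X$, and unit vectors $\psi,\psi'$, the standard second-moment formula reads
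$$E\big[M|\langle\psi|W^\dagger XW|\psi'\rangle|^2-1\big]=\frac{|\tr X|^2-1}{M^2-1}\big(M|\langle\psi|\psi'\rangle|^2-1\big).$$
Apply it to the first two blocks, and apply \eqref{eq:overlap} to the last. This gives $\Gamma=\sigma^2\,\Gamma_t\otimes\Gamma_j$.

In general, $\Gamma+1$ is obtained by applying the three second-moment channels and two unitary conjugations to a state, and pairing the result with a positive operator. It therefore lies between $(1-\eta)^3$ and $(1+\eta)^3$ times its Haar value, which is at most 2. Thus, pointwise,
$$|\Gamma-\sigma^2\,\Gamma_t\otimes\Gamma_j|\le14\eta .$$
Expanding $f$ in orthonormal bases of $\cV_t$ and $\cV_j$ shows that
$$\ip{A_t'f}{A_j'f}=\tr\big[\big((A_t')^*\otimes A_j'\big)\Gamma\big].$$
The product kernel contributes zero. The error kernel has Hilbert--Schmidt norm at most $14\eta$, and $(A_t')^*\otimes A_j'$ has Hilbert--Schmidt norm at most $226(128\varepsilon)^2$. Hence a distant pair contributes $O(\eta\varepsilon^2)$.

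At most $7\tau s$ ordered pairs are not distant, and each contributes at most $3(128\varepsilon)^2$. Summing over all pairs,
$$\Big\|\sum_tA_t'f\Big\|^2=O\big(\lambda^2(\tau/s+\eta)\big).$$
With \eqref{eq:reduce} and $|\kappa|\le64\lambda$, this proves
\begin{equation}\label{eq:final}
e^{\kappa_+}\|Lq-\kappa q\|_*\le e^{c\lambda}\sqrt{\tau/s+\eta}
\end{equation}
for a suitable absolute constant $c$.

\smallskip
\textit{The further errors.} Condition on their values. They multiply each applied gate by a fixed unitary on its qubits and permute the output strings. This changes neither the Haar laws nor the kernels $\Gamma_t$. Both bounds therefore hold for each value, with the same $\kappa$. Convexity gives them for the mixture. \qed

\medskip
In the example of Section \ref{sec:dep}, $A_tv=-\varepsilon(v-\int v\,d\nu_t^1)$ and $d=4$. Therefore
$$\kappa=-\lambda\Big(1-\frac{M^2/16-1}{M^2-1}\Big)=-\frac{15\lambda}{16}+o(1).$$
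Proposition \ref{prop:transfer} and \eqref{eq:final} give the stated value of $F$.

\end{document}
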